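# The Complexity Boundary for Exact Team-Maxmin Equilibrium in Multiplayer Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum two-player extensive-form games with perfect recall can be solved exactly by linear programming. If one side is a team whose members randomize independently, the corresponding solution concept, Team-Maxmin Equilibrium (TME), is hard to compute. Zhang, An, and Subrahmanian showed that it remains easy under their unique-path property, and proposed this property as a boundary for complexity. In this paper, we locate the boundary for exact computation with arbitrary rational payoffs. We fix the number of players and classify every class of team information structures that is closed under deleting actions. If the adversary has at most $m$ pure strategies, for any fixed $m\ge2$, the problem is polynomial when a parameter that we call the parallel conflict number is bounded, and NP-complete otherwise. If the adversary is unrestricted, the problem is polynomial when all but finitely many structures are unique-path. Otherwise, it is NP-complete or $\exists\mathbb R$-complete, according to whether a matching number is bounded. These completeness results use reductions with polynomial advice. Under the Exponential Time Hypothesis, the criterion for polynomial time against unrestricted adversaries holds without the closure assumption. Finally, unless P = NP, our construction gives a negative answer to a 2008 question of Hansen, Hansen, Miltersen, and Sørensen on games with 0-1 payoffs.

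## 1 Introduction

Knowing which strategic problems can be solved efficiently is a basic goal of computational game theory. For zero-sum two-player Extensive-Form Games (EFGs) with perfect recall, the answer is complete: a linear program of polynomial size gives an exact equilibrium [Koller and Megiddo, 1992; von Stengel, 1996]. Much less is known about which multiplayer games are easy.

We study this question for Team-Maxmin Equilibrium (TME) [von Stengel and Koller, 1997; Celli and Gatti, 2018]. Several players share a utility function and face one adversary. They have no common source of randomness, and they maximize the utility that they can guarantee. Partners in a card game and separately operating security forces are standard examples.

However, computing the TME value is NP-hard even in three-player normal-form games [Borgs *et al.*, 2008], and comparing it exactly with a threshold is $\exists\mathbb R$-complete [Hansen, 2017]. General algorithms therefore rely on global optimization [Bošanský *et al.*, 2016; Zhang *et al.*, 2022]. A few easy cases are known. They include normal-form games with a fixed number of players and adversary actions [Hansen *et al.*, 2008], and games in which the total number of actions is bounded, where fixed-dimensional real algebra applies (see [Tewolde *et al.*, 2024]). Broader parameterized algorithms exist for teams that can correlate [Carminati *et al.*, 2026], but they compute a different solution concept.

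The closest work is that of Zhang *et al.* [2022]. They call a game *unique-path* if each team decision is reached by a single joint sequence of the team, and they solve such games in polynomial time. They present this property as the boundary between easy and hard games, because their linear description of the team's strategies fails without it. The failure of one description does not exclude other algorithms, so it has remained open which information structures make TME hard.

**Contributions.** For any fixed number of players, we answer this question for exact computation over all classes of team information structures that are closed under deleting actions (Table 1). *First*, we prove a dichotomy for adversaries with at most $m$ pure strategies, for each fixed $m\ge2$. Its polynomial side extends far beyond unique-path games, and its hard side needs only two adversary actions. *Second*, against unrestricted adversaries, we show that a single violation of the unique-path property makes every large structure hard. The proposed boundary is thus correct up to finitely many exceptions in each class, under standard complexity assumptions. This also answers a question of Hansen *et al.* [2008], unless P = NP. *Finally*, we divide the hard classes into NP-complete and $\exists\mathbb R$-complete ones.

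| On the non-unique-path structures of the class | At most $m$ adversary strategies, $m\ge2$ fixed | Unrestricted adversary |
|---|---|---|
| $d$ bounded | P | P |
| $d$ unbounded, $\nu$ bounded | P | NP-complete |
| $\nu$ unbounded, $\pi$ bounded | P | $\exists\mathbb R$-complete |
| $\pi$ unbounded | NP-complete | $\exists\mathbb R$-complete |

Table 1: Exact TME for a fixed number of players and a class closed under deleting actions. The parameters $\pi\le\nu\le d$ are defined in Section 3. Hardness is under polynomial-time reductions with polynomial advice.

## 2 Preliminaries

An EFG $G$ is an explicit finite tree with rational payoffs and chance probabilities, and $|G|$ is its bit size. The team is $T=\{1,\dots,t\}$, where $t\ge2$ is **fixed throughout**. One further player, the adversary, minimizes the team's utility. Every player has perfect recall.

An information set $I$ has actions $\psi(I)$, which belong to no other information set. Team information sets with one action are erased. Unless stated otherwise, information sets and actions are those of the team.

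A *joint sequence* $\sigma$ is the set of team actions on the path to a node. We write $\sigma(i)$ for the part played by member $i$, and $\sigma b$ for $\sigma\cup\{b\}$. We say that $\sigma$ *meets* $K$ if it contains an action of $K$. The set of joint sequences at nodes of $I$ is $\Sigma_T(I)$. By perfect recall, they agree on the sequence of the owner of $I$, and none of them meets $I$. A game is **unique-path** if $|\Sigma_T(I)|=1$ for all $I$.

A behavioral profile $\beta$ of the team gives a distribution on each $\psi(I)$. With $r_i$ denoting the realization plan of member $i$, the team's plan is
$$x_\beta(\sigma)=\prod_{a\in\sigma}\beta(a)=\prod_{i\in T}r_i(\sigma(i)).$$
The team's expected utility $U(x_\beta,s)$ against an adversary strategy $s$ is linear in $x_\beta$. The TME value is
$$v(G)=\max_\beta\min_sU(x_\beta,s).$$
As in [Zhang *et al.*, 2022], computing a TME means finding an optimal team profile. Our polynomial-time algorithms return this profile and $v(G)$ as real algebraic numbers. Completeness statements concern the question "$v(G)\ge0$?". This question lies in $\exists\mathbb R$, the class of problems that reduce to solvability of polynomial systems over the reals.

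The Exponential Time Hypothesis (ETH) states that 3-SAT with $k$ variables requires time $2^{ck}$ for some $c>0$ [Impagliazzo *et al.*, 2001].

## 3 Using Team Structures to Represent Information

The **team structure** $S$ of a game consists of the team's information sets, their owners and actions, and the sets $\Sigma_T(I)$. These are the data on which the unique-path property depends. We identify structures that differ by renaming. Let $\Sigma(S)$ consist of $\emptyset$ and all $\sigma b$ with $\sigma\in\Sigma_T(I)$ and $b\in\psi(I)$.

For a class $\mathcal C$ of structures, $\mathrm{TME}(\mathcal C)$ is the problem on games whose structure lies in $\mathcal C$. Payoffs, chance moves, and adversary moves are part of the input. In $\mathrm{TME}(\mathcal C,m)$, the adversary has at most $m$ pure strategies.

Deleting an action removes the subtrees below it, after which one-action information sets are erased. A class is **hereditary** if it is closed under this operation.

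We measure a structure in three ways. Its **dimension** is $d(S)=\sum_I(|\psi(I)|-1)$.

Its *uncertainty graph* has the team's actions as vertices. It joins $b\in\psi(I)$ to an action $a$ of member $i$ if $a$ is the last action of $\sigma(i)$ for some, but not all, $\sigma\in\Sigma_T(I)$. The **matching number** $\nu(S)$ is the size of a largest matching in this graph.

A *conflict* is a tuple $(\sigma,\sigma',I,J)$ such that $\sigma,\sigma'\in\Sigma_T(I)$ and $\sigma\setminus\sigma'$ contains an action of $J$. It *uses* $I$ and every information set met by $\sigma$ or $\sigma'$. Conflicts $(\sigma_j,\sigma'_j,I_j,J_j)$ form a *parallel family* if:

- **(P1)** no two of the $\sigma_j$ take different actions at the same information set, and the same holds for the $\sigma'_j$;
- **(P2)** $I_j$ and $J_j$ are used by no other conflict of the family.

The **parallel conflict number** $\pi(S)$ is the size of a largest parallel family. It counts how many separate coordination problems the team can face at once. A structure is unique-path exactly when $\pi(S)=0$.

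For example, let two members each choose a bit without seeing the other's choice. Then $\pi=1$ and $\nu=d=2$. If chance publicly selects one of $k$ copies of this situation, then $\pi=k$.

Our reductions are written in terms of *tests*. A test is an inequality $\ell(x)\ge0$, where $\ell$ is a rational affine function of $(x(\sigma))_{\sigma\in\Sigma(S)}$. All proofs are in the Appendix.

**Proposition 1.** *Given $S$ and tests $\ell_1,\dots,\ell_m$, one can construct in polynomial time a game $G$ with structure $S$ such that the adversary has one move, with $m$ actions, and $v(G)=\max_\beta\min_j\ell_j(x_\beta)$.*

In a hereditary class, a large parameter already occurs on a structure of moderate size.

**Proposition 2.** *Every structure satisfies $\pi\le\nu\le d$. Suppose that one of these parameters is unbounded on the non-unique-path structures of a hereditary class. Then, for every $k$, the class contains a non-unique-path structure of size $k^{O(1)}$ on which that parameter is at least $k$.*

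## 4 Boundaries for Complexity

### 4.1 Adversaries with Few Strategies

The *chain* of an information set $K$ consists of $K$ and the information sets at which its owner moves before reaching $K$. When $\pi$ is small, a few chains account for all conflicts between two pure profiles.

**Proposition 3.** *Let $s,s'$ be pure team profiles. There is a union $P$ of at most $2(2t+2)^2(4t+1)\pi(S)$ chains with the following property. For every conflict $(\sigma,\sigma',I,J)$, the set $P$ contains $I$, or $J$, or an information set where $\sigma$ departs from $s$, or one where $\sigma'$ departs from $s'$.*

As Hansen *et al.* [2008] observed, each member needs to mix only $m$ pure strategies against $m$ adversary strategies. In an EFG there can be exponentially many pure strategies, so their enumeration of supports is no longer polynomial. We enumerate only the behavior on a few chains. Proposition 3 ensures that the remaining decisions are those of a single player with perfect recall.

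**Proposition 4.** *For fixed $m$ and $\pi_0$, a TME can be computed in polynomial time in games with at most $m$ adversary pure strategies and $\pi(S)\le\pi_0$.*

Conversely, every large parallel family encodes an NP-complete problem.

**Proposition 5.** *There is a constant $C_t$ and a polynomial-time algorithm with the following property. Its input is a structure $S$, a parallel family of size at least $C_tk^{2t+1}$, and a Partition instance with $k\ge2$ numbers. It outputs a game $G$ with structure $S$ and two adversary strategies such that $v(G)\ge0$ exactly when the instance is solvable.*

Together, these results give the first boundary.

**Theorem 1.** *Let $\mathcal C$ be hereditary and fix $m\ge2$. If $\pi$ is bounded on $\mathcal C$, then $\mathrm{TME}(\mathcal C,m)$ is solvable in polynomial time. Otherwise, it is NP-complete under reductions with polynomial advice.*

Here and below, the advice is one structure of $\mathcal C$ for each input length, with its parallel family when needed. The reductions are ordinary ones whenever these objects can be generated in polynomial time.

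The polynomial side contains natural games. Call a member *blind* if each of its sequences leads to at most one information set, as for a patroller who follows a route without making observations. By (P1), a blind member's sequences in $\sigma_1,\sigma_2,\dots$ are prefixes of one another. By (P2), this member therefore owns $I_j$ or $J_j$ for at most one $j$. The sets $I_j$ and $J_j$ have different owners, so $\pi\le t-1$ if all members but one are blind. The remaining member may have an arbitrary decision tree.

In contrast, $\pi$ grows with the deck in the team structures of Kuhn poker. This is a statement about those structures with arbitrary payoffs, not about the particular payoffs of poker.

### 4.2 Unrestricted Adversaries

The algorithm of Proposition 4 uses a counting lemma for formulas built from sums and minima. The lemma combines standard ingredients, and its one-variable linear case appears in [Hrubeš and Yehudayoff, 2021]. We prove it for completeness and claim no novelty for it or for the following direct consequence.

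**Proposition 6.** *A TME of a game of dimension $d\ge1$ can be computed in time $|G|^{O(d)}$.*

One might expect a much better algorithm when a large structure violates the unique-path property only once. The next result gives the same lower-bound construction for *every* structure with a violation.

**Proposition 7.** *Given a non-unique-path structure $S$, an integer $k$ with $2\le k\le d(S)/2$, and a graph with $R$ vertices, one can construct in polynomial time a game $G$ with structure $S$ and a single adversary move such that:*

- *$v(G)\ge0$ if the graph has a $k$-clique;*
- *$v(G)<-(8R)^{-2k-2}$ otherwise.*

*For fixed $S$, we have $|G|=O(R^3)$.*

One conflict lets the adversary measure the square of one coordinate of the team's plan. Linear tests then transfer this ability to the other coordinates. The construction draws on the hardness of programs with one non-convex term [Pardalos and Vavasis, 1991; Matsui, 1996] and on sawtooth representations of the square [Yarotsky, 2017; Beach *et al.*, 2020].

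**Theorem 2.** *Assume ETH, and let $\mathcal C$ be any class of structures, hereditary or not. Then $\mathrm{TME}(\mathcal C)$ is solvable in polynomial time if and only if all but finitely many structures in $\mathcal C$ are unique-path.*

Hansen *et al.* [2008] considered $n\times k\times n$ games with 0-1 payoffs, in which one teammate has $k$ actions. They asked whether the value can be approximated within $\epsilon$ in time $(n\log(1/\epsilon))^{O(k)}$. Unless P = NP, this is impossible even for $k=2$.

**Corollary 1.** *There is a polynomial $p$ such that distinguishing $v(G)\ge1/2$ from $v(G)<1/2-2^{-p(|G|)}$ is NP-hard, under ordinary reductions, for three-player normal-form games with 0-1 team payoffs in which one teammate has two actions.*

### 4.3 Between NP and $\exists\mathbb R$

A small matching number means that a few real parameters determine all the nonlinear constraints. A large one supplies many independent multiplications.

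**Proposition 8.** *If $\nu$ is bounded on $\mathcal C$, then $\mathrm{TME}(\mathcal C)$ is in NP.*

**Proposition 9.** *Given rational quadratic polynomials in $k$ variables and a structure $S$ with $\nu(S)\ge256t^2k^2$, one can construct in polynomial time a game $G$ with structure $S$ and a single adversary move such that $v(G)\ge0$ exactly when the polynomials have a common zero in the unit ball.*

These results complete Table 1.

**Theorem 3.** *Let $\mathcal C$ be hereditary. If all but finitely many of its structures are unique-path, then $\mathrm{TME}(\mathcal C)$ is solvable in polynomial time. Otherwise, under reductions with polynomial advice, it is NP-complete if $\nu$ is bounded on $\mathcal C$, and $\exists\mathbb R$-complete if not.*

All four rows of Table 1 occur with two members. Take the hereditary classes generated by the following structures, where neither member observes the other:

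1. Each member chooses one bit.
2. One member chooses a bit, and the other chooses among arbitrarily many actions.
3. Each member chooses once among arbitrarily many actions.
4. Chance publicly selects one of arbitrarily many copies of the first structure.

## 5 Conclusions

For a fixed number of players, we classified exact TME over all hereditary classes of team structures. Against unrestricted adversaries, the unique-path property is the boundary for polynomial time, up to finitely many exceptions in each class. Against adversaries with a fixed number of strategies, the boundary is a bounded parallel conflict number. Both boundaries rest on the complexity assumptions and reductions stated above.

Our NP-hardness proofs use exponentially small gaps, so they do not classify coarse approximation. We also do not classify unbounded team sizes, the case $m=1$, or classes that prescribe the entire game tree.

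## Appendix

### A Tools

We use the following published results.

- **(F1)** Take $s$ rational polynomials of degree at most $\Delta$ in $k$ variables, with $s,\Delta\ge2$ and bit size $L$. Solvability of a system of sign conditions on them can be decided in time $(s\Delta)^{O(k)}L^{O(1)}$. Within the same bound, one can maximize one of them exactly over a compact set defined by weak inequalities in the others [Renegar, 1992; Basu *et al.*, 2006].
- **(F2)** The common zero set in $\mathbb R^k$ of polynomials of degree at most $\Delta$ has at most $(2\Delta)^k$ connected components [Milnor, 1964].
- **(F3)** Take a finite family of nonempty sets, each a union of at most $D$ closed intervals. If no $k+1$ of them are pairwise disjoint, then some set of at most $2D^2k$ points meets them all [Alon, 1998].
- **(F4)** Among more than $h!(k-1)^h$ distinct sets of size $h$, there are $k$ whose pairwise intersections all equal one set, their *core* [Erdős and Rado, 1960]. The usual greedy proof finds them in polynomial time.
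- **(F5)** Deciding whether rational quadratic polynomials have a common zero in the unit ball is $\exists\mathbb R$-complete [Schaefer, 2013].

A *formula* is a tree of $+$ and $\min$ gates with polynomials at its leaves. A *term* is a set of leaves that remains after keeping one input of each $\min$ gate. The formula equals the least sum of a term.

**Lemma 1.** *Fix $\Delta\ge2$. Take a formula of bit size $L$ with $s\ge2$ leaves, each a rational polynomial of degree at most $\Delta$ in $k\ge1$ variables. In time $s^{O(k)}L^{O(1)}$, one can cover $\mathbb R^k$ by $s^{O(k)}$ regions and give, for each region, a term whose sum equals the formula there. Each region is defined by $s^{O(1)}$ weak inequalities of degree at most $\Delta$.*

*Proof.* **Balancing.** Make all gates binary and apply the method of Brent [1974]. Choose a subformula $f$ with between $s/3$ and $2s/3$ leaves. The formula equals $\min(f+f',f'')$, where $f'$ is the sum of the side inputs at the $+$ gates above $f$, and $f''$ results from setting $f=+\infty$. Empty sums and infinite inputs are omitted. This rewriting preserves the terms, and each part has at most $2s/3$ leaves. Recursion gives height $O(\log s)$.

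**Perturbation.** The *pattern* at a point records the smaller input of each $\min$ gate, with ties going left. Pick one point for each pattern. At every $\min$ gate $g$, subtract a tiny $c_g>0$ from the left input, where $c_g$ exceeds the sum of the constants below $g$. Let $\delta_g$ be the resulting left input minus the right input. At the chosen points, $\delta_g<0$ exactly where the pattern goes left. It therefore suffices to count sign vectors of $(\delta_g)$.

Fix a set $Q$ of $k+1$ $\min$ gates. A point, together with the constants outside $Q$, determines uniquely the constants on $Q$ for which all $\delta_g$, $g\in Q$, vanish there. The vectors $c$ that permit such a common zero thus form a semialgebraic set of positive codimension. Our conditions on $c$ are open, so we may assume that at most $k$ of the $\delta_g$ vanish at any point.

**Counting.** For a set $V$ of nodes, consider only the $\min$ gates at or below $V$. Let $F(V)$ be the number of their sign vectors. An *anchor* is a connected component of a set $\{\delta_g=0\text{ for all }g\in Q\}$ on which no other considered $\delta_g$ has a zero. Here $Q$ may be empty, and necessarily $|Q|\le k$. The sign vector is constant on an anchor. Let $A(V)$ be the number of anchors. We need three inequalities.

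(i) $F(V)\le3^kA(V)$. Given a realized sign vector $e$, let $C$ be the closed set on which $\operatorname{sign}\delta_g\in\{0,e_g\}$ for all $g$. Choose a point of $C$ whose set $Q$ of vanishing gates is maximal. Let $Z$ be its component in $\{\delta_g=0:g\in Q\}$. By maximality, no other gate vanishes on $Z\cap C$. Hence $Z\cap C$ is open and closed in $Z$, so $Z\subseteq C$ and $Z$ is an anchor. It determines $e$ outside $Q$.

(ii) $A(V)\le(2\Delta)^kF(V)$. A sign vector $e$ determines, from the leaves upward, a polynomial $p_g$ for each $\delta_g$. It is realized exactly on $E=\{\operatorname{sign}p_g=e_g\text{ for all }g\}$. This set is relatively open in the algebraic set $Y=\{p_g=0:e_g=0\}$. An anchor with sign vector $e$ is a component of $E$, so it is open in $Y$. It is also closed, and is therefore a component of $Y$. Apply (F2).

(iii) $A(V)\le\sum_{V'\subseteq V,\,|V'|\le k}A(V')$. The vanishing gates of an anchor lie at or below at most $k$ nodes of $V$, and it is an anchor for those nodes.

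Let $F_h$ be the maximum of $F(V)$ over sets of at most $k$ nodes of height at most $h$. The children of such a set form a set $V^-$ of size at most $2k$, and $F(V)\le3^kF(V^-)$. Applying (i), (iii), and (ii) gives
$$F_h\le3^k\cdot3^k\cdot4^k(2\Delta)^kF_{h-1},\qquad F_0=1.$$
There are thus $s^{O(k)}$ patterns.

**Enumeration.** Process the gates from the leaves upward, keeping the realized partial patterns. Each extension is checked by (F1). Each kept pattern extends to a full one, so the lists have size $s^{O(k)}$. A full pattern selects a term, and the weak versions of its inequalities define a region on which that term is optimal. ∎

### B Proofs for Section 3

**Proof of Proposition 1.** Build a tree with one uniform chance node for each $\sigma\in\Sigma(S)$, rooted at the node for $\emptyset$. The node for $\sigma$ has one terminal child, and one child in each $I$ with $\sigma\in\Sigma_T(I)$. Action $b$ at that child leads to the chance node for $\sigma b$ if this node has not yet been attached. Otherwise it leads to a leaf with payoff zero.

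Induction on $|\sigma|$ shows that all the chance nodes are attached. The tree has structure $S$. Each member reaches each of its information sets by its original sequence, so perfect recall holds.

The adversary secretly chooses one of $m$ copies of this tree. In copy $j$, the terminal child for $\sigma$ pays the coefficient of $x(\sigma)$ in $\ell_j$, divided by the product of the chance probabilities on its path. Constants are coefficients of $x(\emptyset)=1$. The expected payoff in copy $j$ is then $\ell_j(x_\beta)$. ∎

**Proof of Proposition 2.** There are at most $2d$ actions, so $\nu\le d$. Given a parallel family, join an action of $I_j$ to the last action in $\sigma_j$ of the owner of $J_j$. This is an edge, because that owner's sequences in $\sigma_j$ and $\sigma'_j$ differ. These edges are disjoint by (P2) and perfect recall. Hence $\pi\le\nu$.

For the second claim, choose $h$ sequences from $\Sigma(S)$ and keep their actions. Keep one action at each information set that they do not meet, and delete all other actions. The chosen sequences survive. For each member they form a tree with at most $h$ leaves, so the new dimension is at most $th$. A structure of dimension $d$ has at most $(2d+1)^t$ joint sequences, so its size is polynomial in $d$. To protect an information set met by a chosen sequence from erasure, we choose one more sequence that takes another action there.

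For $k$ parallel conflicts, choose $\sigma_jb_j$ and $\sigma'_jb_j$ with $b_j\in\psi(I_j)$, and protect $I_j$ and $J_j$. For $k$ disjoint edges $\{a_j,b_j\}$, choose the two witnessing sequences, each extended by $b_j$. Protect the information set of $b_j$, and the last information set of the owner of $a_j$ in each witness, if there is one. In both cases $h=O(k)$ and the witnesses persist.

For $d$, first shrink to a structure of dimension $O(1)$ that retains one conflict. Then restore deleted actions one at a time, always at a currently reachable information set. Newly reachable information sets have only one kept action, so each step increases the dimension by one. The conflict persists, and the process ends at the original structure. Stop once the dimension is at least $k$. ∎

### C Proofs for Section 4.1

**Proof of Proposition 3.** For a conflict $c=(\sigma,\sigma',I,J)$, let $W(c)$ contain $I$ and $J$. For each member $i$, add the first information set where $\sigma(i)$ departs from $s$ and the first where $\sigma'(i)$ departs from $s'$, when they exist. Then $|W(c)|\le D:=2t+2$. It suffices to meet every $W(c)$ with few chains.

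Call $K$ an ancestor of $K'$ if it lies in the chain of $K'$. Perfect recall makes this order a forest. Number the forest in depth-first order, so that the descendants of each $K$, including $K$, form an interval. Assign to $c$ the union of the intervals of the elements of $W(c)$. The chain of $K'$ meets $W(c)$ exactly when the number of $K'$ lies in this union. Piercing points can be rounded to integers. By (F3), it remains to show that a family of conflicts with pairwise disjoint unions has size at most $(4t+1)\pi(S)$.

In such a family, elements of $W(c)$ and $W(c')$ are incomparable for $c\ne c'$. Draw an arc from $c'$ to $c\ne c'$ if one of the two joint sequences of $c'$ meets an element of $W(c)$. The information sets on one member's sequence are pairwise comparable, so this sequence creates at most one arc. Every out-degree is therefore at most $2t$. Every subgraph of the underlying graph has average degree at most $4t$, so there is an independent set containing a fraction $1/(4t+1)$ of the family.

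This independent set satisfies (P2), since $I,J\in W(c)$ and there are no arcs. For (P1), suppose that $\sigma_c$ and $\sigma_{c'}$ take different actions at $K$. One of them, say $\sigma_c$, departs from $s$ at $K$. Then an ancestor of $K$ belongs to $W(c)$. By perfect recall, $\sigma_{c'}$ meets that ancestor, which gives an arc and a contradiction. The same argument applies to the primed sequences and $s'$. The independent set is thus parallel and has size at most $\pi(S)$. ∎

**Proof of Proposition 4.** **Step 1: Small supports.** Start from an optimal profile. With the other members fixed, member $i$ faces a matrix game with at most $m$ columns. It has an optimal mixture of at most $m$ pure strategies. Replacing the members' strategies one at a time gives an optimal profile in which member $i$ mixes $s_i^1,\dots,s_i^m$.

Apply Proposition 3 to all ordered pairs of pure profiles formed from these strategies. There are at most $m^{2t}$ pairs, so the union $P$ of the resulting sets consists of a bounded number of chains.

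**Step 2: Guesses.** Let $\Lambda_{il}$ be the set of sequences played by $s_i^l$ whose actions all lie in $P$. Along one chain, these are the prefixes of a single sequence. There are hence polynomially many possibilities for $(P,(\Lambda_{il}))$. We enumerate all guesses of this form that are consistent with some pure strategies.

Fix a guess, and split each joint sequence into its part $\sigma^P$ in $P$ and its remainder $\sigma^\circ$. For probability vectors $\lambda_1,\dots,\lambda_t$ on $\{1,\dots,m\}$, put
$$\omega_\lambda(\sigma)=\prod_{i\in T}\ \sum_{l:\,\sigma^P(i)\in\Lambda_{il}}\lambda_{il}.$$
Since $P$ is closed under ancestors, the weights $\lambda$ define behavior on $P$. Together with any behavior outside $P$, they give
$$x(\sigma)=\omega_\lambda(\sigma)\prod_{a\in\sigma^\circ}\beta(a).\tag{1}$$
Call $\sigma$ *alive* if $\omega_\lambda(\sigma)$ is not the zero polynomial. Call the guess *good* if, for every $I\notin P$, all alive $\sigma\in\Sigma_T(I)$ have the same $\sigma^\circ$. We keep only good guesses.

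**Step 3: The guess from Step 1 is good.** Let $\sigma,\sigma'\in\Sigma_T(I)$ be alive, with $I\notin P$. There are profiles $s,s'$ formed from the $s_i^l$ such that $\sigma$ agrees with $s$ on $P$ and $\sigma'$ agrees with $s'$ on $P$. If the remainders differ, we may assume that $\sigma\setminus\sigma'$ contains an action of some $J\notin P$. The conflict $(\sigma,\sigma',I,J)$ then contradicts the choice of $P$.

**Step 4: Solving a good guess.** Ancestors of alive nodes are alive. On these nodes, each $I\notin P$ is preceded by one fixed set $\operatorname{par}(I)$ of actions outside $P$. The decisions outside $P$ are therefore those of a single player with perfect recall. By (1), the utility against adversary strategy $j$ has the form $\sum_\tau u_{\tau j}(\lambda)y(\tau)$. Here $y$ is this player's realization plan, and $u_{\tau j}$ has degree at most $t$.

The value of a best response to an adversary mixture $\mu$ is $f_\emptyset$, where
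$$f_\tau=\sum_j\mu_ju_{\tau j}(\lambda)+\sum_{I:\operatorname{par}(I)=\tau}\ \max_{a\in\psi(I)}f_{\tau a}.$$
Apply Lemma 1 to $-f_\emptyset$, which has at most $(t+1)m$ variables. Its terms are pure strategies. We obtain a polynomial list that contains a best response for every $(\lambda,\mu)$.

By the minimax theorem, restricting the player to this list preserves the value for every $\lambda$. An optimal mixture needs at most $m$ list elements. For each $m$-tuple from the list, use (F1) to maximize the guaranteed utility over $\lambda$ and the mixing weights. This problem has a fixed number of variables and fixed degree.

Each solution gives a behavioral profile satisfying (1), by taking ratios of realization probabilities. No candidate therefore exceeds $v(G)$, and Step 3 shows that one attains it. ∎

**Proof of Proposition 5.** Call an information set *split* if some $\sigma_j$ and some $\sigma'_{j'}$ take different actions there. Each $\sigma_j(i)$ meets at most one split set. Indeed, suppose that it meets $K$ and later a split set $K'$. Some $\sigma'_{j'}$ meets $K'$, and by perfect recall it agrees with $\sigma_j$ at $K$. By (P1), $K$ is not split. The same holds for $\sigma'_j(i)$, so the two sequences of a conflict meet at most $2t$ split sets.

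Pad each of these collections to size $2t+1$ with new dummy elements. For large enough $C_t$, (F4) gives $3^{2t}k$ conflicts whose collections have a common core and are otherwise disjoint. Each core set is met by $\sigma_j$ only, by $\sigma'_j$ only, or by both. Keep $k$ conflicts for which these cases agree, and discard the others. Let $D$ consist of the core sets met by both sequences.

Call an information set *shared* if two of the kept conflicts use it. No $I_j$ or $J_j$ is shared. At each $K\in D$, all $\sigma_j$ take one action $a_K$ and all $\sigma'_j$ take another action $a'_K$. At every other shared set, all kept sequences that meet it take the same action.

Choose $b_j\in\psi(I_j)$, and put
$$A_j=2^{|D|}x(\sigma_j),\qquad B_j=2^{|D|}x(\sigma'_j),\qquad q_j=\beta(b_j).$$
Let the Partition instance consist of positive integers $w_1,\dots,w_k$ with sum $W$. Apply Proposition 1 to
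$$\sum_jw_jA_j(2q_j-1)\ge\frac W2,\qquad\sum_jw_jB_j(1-q_j)\ge\frac W2.\tag{2}$$
These are tests, because $q_jx(\sigma_j)=x(\sigma_jb_j)$ and $q_jx(\sigma'_j)=x(\sigma'_jb_j)$.

Suppose that a set $H$ of indices has weight $W/2$. Mix $a_K$ and $a'_K$ equally on $D$, and play the common action at the other shared sets. At the unshared sets used by conflict $j$, play as follows.

- If $j\in H$, follow $\sigma_j$ and play $b_j$. Then $A_j=q_j=1$.
- If $j\notin H$, follow $\sigma'_j$, avoid the action of $\sigma_j$ at $J_j$, and avoid $b_j$. Then $B_j=1$ and $A_j=q_j=0$.

Both tests hold.

Conversely, suppose that (2) holds. Put $\hat A=\prod_{K\in D}2\beta(a_K)$ and $\hat B=\prod_{K\in D}2\beta(a'_K)$. Then $A_j\le\hat A$, $B_j\le\hat B$, and $\hat A\hat B\le1$. Let
$$X=\sum_jw_j\max(2q_j-1,0),\qquad Y=\sum_jw_j(1-q_j).$$
The tests give $\hat AX\ge W/2$ and $\hat BY\ge W/2$, so $XY\ge W^2/4$. However,
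$$X+Y=\sum_jw_j\max(q_j,1-q_j)\le W.$$
Thus $X=Y=W/2$ and every $q_j$ is $0$ or $1$. The indices with $q_j=0$ solve the instance. ∎

**Proof of Theorem 1.** The algorithm is Proposition 4. For membership in NP, guess $m$ pure strategies for each member as in Step 1, and decide by (F1) whether suitable weights exist. Hardness follows from Propositions 2 and 5. ∎

### D Proofs for Section 4.2

**Proof of Proposition 6.** The members' realization plans form a product of polytopes of total dimension $d$. In affine coordinates on this product, each $x(\sigma)$ has degree at most $t$. Backward induction over the adversary's sequences expresses $\min_sU(x,s)$ as a formula with $O(|G|)$ leaves. Apply Lemma 1. By (F1), maximize each listed term over the feasible points of its region, and take the best result. ∎

The next lemma extracts one square from an arbitrary conflict.

**Lemma 2.** *Given a non-unique-path structure of dimension $d$ and a rational $\eta\in(0,1)$, one can compute in polynomial time rational linear functions $z_1,\dots,z_d,q$ of $x$ such that:*

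1. *every point of $[0,1]^d$ equals $z(x_\beta)$ for some $\beta$;*
2. *$|q(x_\beta)-z_1(x_\beta)^2|\le\eta$ whenever $z(x_\beta)\in[-1,2]^d$.*

*Proof.* Take a conflict $(\sigma,\sigma',I,J)$. Let $a$ be the action of $\sigma$ at $J$, and let $b\in\psi(I)$. At every information set, designate a *slack* action different from $a$ and $b$. The other $d$ actions are *free*.

Let $\beta^0$ be uniform, and write $\beta(c)=\beta^0(c)(1+\xi_c)$. The $\xi_c$ sum to zero at each information set. Put
$$\bar x(\tau)=\frac{x(\tau)}{x_{\beta^0}(\tau)}=\prod_{c\in\tau}(1+\xi_c).$$
For each $K$, choose a shortest $\tau_K\in\Sigma_T(K)$. For a free $c\in\psi(K)$, define the linear function
$$w_c=\bar x(\tau_Kc)-\bar x(\tau_K)=\xi_c\,\bar x(\tau_K).\tag{3}$$
Every $K'$ met by $\tau_K$ has $|\tau_{K'}|<|\tau_K|$, so these equations are triangular.

Let $0<\delta\le1/(32d)$, and suppose that all $|w_c|\le4\delta$. Induction on $|\tau_K|$ gives $|\xi_c|\le8\delta$ for free $c$. Indeed, the earlier bounds give $\sum_{c\in\tau_K}|\xi_c|\le8d\delta\le1/4$, so $\bar x(\tau_K)\ge1/2$. The same induction solves (3) for any prescribed $w$ in this range and produces a valid $\beta$. With absolute implied constants,
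$$\xi_c=w_c+O(d\delta^2)\quad(c\text{ free}),\qquad\bar x(\tau)=1+\sum_{c\in\tau}\xi_c+O(d^2\delta^2).$$

Set $z_1=w_a/\delta$ and $z_2=(w_b-w_a)/\delta^2$. Let the remaining $z_i$ be the remaining $w_c/\delta^2$. If $z\in[-1,2]^d$, then all $|w_c|\le4\delta$. This proves the first claim.

In this range, $\xi_a$ and $\xi_b$ both equal $\delta z_1+O(d\delta^2)$, and the other free $\xi_c$ are $O(d\delta^2)$. Neither $\sigma$ nor $\sigma'$ meets $I$. Hence
$$\bar x(\sigma)-\bar x(\sigma')=\kappa\delta z_1+O(d^2\delta^2),$$
where $\kappa=2$ if $\sigma'$ contains the slack action of $J$, and $\kappa=1$ otherwise. Define
$$q=\frac{\bar x(\sigma b)-\bar x(\sigma)-\bar x(\sigma'b)+\bar x(\sigma')}{\kappa\delta^2}=\frac{\xi_b(\bar x(\sigma)-\bar x(\sigma'))}{\kappa\delta^2}.$$
Then $q=z_1^2+O(d^2\delta)$. Take $\delta=\eta/(Cd^2)$ for a large absolute constant $C$. ∎

**Proof of Proposition 7.** Put $M=8R$ and $\eta=M^{-2k-2}$. Represent vertex $r\in\{0,\dots,R-1\}$ by $c_r=(8r+4)/M$. Apply Lemma 2, and write $y_i=z_{k+i}$ for $i\le k$.

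For an integer $j$, let $\rho_j(w)=w$ if $j$ is even, and $\rho_j(w)=1-w$ if $j$ is odd. The function
$$L_j(s,w)=s^2-w^2+\rho_j(w)^2-(s-j)^2$$
is affine. We use $-1\le j\le M+1$ and two properties.

(a) If $s\in[-1,M+1]$, then $L_j(s,w)\ge s^2-w^2$ for some $j$. Indeed, for $s\in[j,j+1]$ we have $|\rho_j|+|\rho_{j+1}|\ge1=|s-j|+|s-j-1|$.

(b) If $w\in[0,1]$ and $s-w$ is an even integer, then $L_j(s,w)\le s^2-w^2$ for all $j$. Indeed, $s$ has distance $w$ from the even integers and $1-w$ from the odd integers.

Apply Proposition 1 to the tests
$$0\le z_i\le1\quad(i\le d),\qquad y_1\le q+\eta,\tag{4a}$$
$$y_{i+1}\le M^2y_i-L_j(Mz_i,z_{i+1})\quad(i<k,\ \text{all }j),\tag{4b}$$
$$(y_i-2c_rz_i+c_r^2)+(y_{i'}-2c_{r'}z_{i'}+c_{r'}^2)\ge48/M^2.\tag{4c}$$
Test (4c) is included for all $i<i'\le k$ and all ordered pairs $(r,r')$ of equal or nonadjacent vertices. For fixed $S$, there are $O(R^2)$ tests with coefficients of $O(\log R)$ bits.

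Suppose that $r_1,\dots,r_k$ form a clique. Set $z_k=c_{r_k}$, $z_i=c_{r_i}+z_{i+1}/M$ for $i<k$, and $y_i=z_i^2$. Set the unused coordinates to zero. This point lies in $[0,1]^d$, so Lemma 2 gives a profile that attains it and satisfies (4a). Property (b) gives (4b). In (4c), we have $r\ne r_i$ or $r'\ne r_{i'}$. One of the two squared distances is therefore at least $49/M^2$. Hence $v(G)\ge0$.

Conversely, suppose that a profile violates no test by more than $\eta$. Lemma 2 gives $y_1-z_1^2\le3\eta$. Property (a) and (4b) give
$$y_{i+1}-z_{i+1}^2\le M^2(y_i-z_i^2)+\eta.$$
Thus $y_i-z_i^2\le4M^{2k-2}\eta=4M^{-4}$ for all $i\le k$.

Choose $r_i$ with $|z_i-c_{r_i}|\le4/M+\eta$. If $r_i$ and $r_{i'}$ were equal or nonadjacent, the left side of their test (4c) would be at most
$$2(4/M+\eta)^2+8M^{-4}<35/M^2<48/M^2-\eta.$$
This is impossible, so the $r_i$ form a $k$-clique. ∎

**Proof of Theorem 2.** Unique-path games are solvable in polynomial time [Zhang *et al.*, 2022, Theorem 1]. Proposition 6 handles any finite set of exceptions.

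Infinitely many exceptions have unbounded dimension. By Proposition 7, an $O(|G|^c)$ algorithm would then solve $k$-Clique in time $O(R^{3c})$ for every fixed $k$. To 3-color a graph with $h$ vertices, divide the vertices into $k$ groups and seek a clique of compatible proper colorings of the groups. Here $R\le k3^{\lceil h/k\rceil}$. We could thus solve 3-Coloring in time $O(2^{\epsilon h})$ for every $\epsilon>0$, which contradicts ETH [Impagliazzo *et al.*, 2001]. ∎

**Proof of Corollary 1.** Use tests (4) for the structure in which two members choose simultaneously, among $2$ and $2k$ actions. Absorb constants and clear denominators. The tests become
$$\sum_{a,e}C_{ae}\,r_1(a)r_2(e)\ge0,$$
with integers $|C_{ae}|<2^L$ and polynomial $L$. If there is no clique, every profile violates a test by more than $\eta$.

Give member 2 new actions $(e,l,s)$, where $0\le l<L$ and $s\in\{1,2,3,4\}$, with probabilities $\rho(e,l,s)$. Each adversary action is an event concerning the team's two actions. The team gets $1$ if the event occurs and $0$ otherwise.

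Include the event $E=\{s\le2\}$ and its complement. Guaranteeing $1/2$ then forces $\Pr(E)=1/2$. For $D^-\subseteq E$ and $D^+$ disjoint from $E$, the event $(E\setminus D^-)\cup D^+$ imposes $\Pr(D^+)\ge\Pr(D^-)$. Including its complement as well imposes equality. In this way, require
$$\rho(e,l,s)=\rho(e,l,s')\quad(s\le2<s'),\qquad\rho(e,l+1,3)=\rho(e,l,1)+\rho(e,l,2).$$
The solutions are exactly $\rho(e,l,s)=2^lr_2(e)/(4(2^L-1))$ for distributions $r_2$.

To express an original test, take each nonzero binary digit of $|C_{ae}|$, say in position $l$. Put $(a,(e,l,3))$ in $D^+$ if $C_{ae}>0$, and put $(a,(e,l,1))$ in $D^-$ if $C_{ae}<0$. A clique now gives value at least $1/2$.

If all events have probability at least $1/2-\gamma$, every imposed relation holds within $2\gamma$. Induction on $l$ gives $|\rho(e,l,s)-2^l\rho(e,0,1)|\le2^{O(L)}\gamma$. For small $\gamma$, normalizing $\rho(\cdot,0,1)$ gives an $r_2$ that violates no original test by more than $2^{O(L)}k^{O(1)}\gamma$. A suitable inverse-exponential $\gamma$ makes this less than $\eta$, so a clique exists. ∎

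### E Proofs for Section 4.3

**Proof of Proposition 8.** The endpoints of a maximum matching form a vertex cover $F$ with $|F|\le2\nu$. For $a\in F$, introduce two parameters. The parameter $\theta_a$ stands for $\beta(a)$, and $\theta'_a$ stands for the realization probability of the sequence ending in $a$.

Require $x(\emptyset)=1$, $x\ge0$, and $x(\sigma)=\sum_{b\in\psi(I)}x(\sigma b)$ for all $I$ and $\sigma\in\Sigma_T(I)$. Add the following constraints at each $I$.

- If $\psi(I)\subseteq F$, require that $(\theta_b)_{b\in\psi(I)}$ is a distribution and that $x(\sigma b)=\theta_bx(\sigma)$.
- Otherwise, consider the members whose sequences vary over $\Sigma_T(I)$. Each of their nonempty sequences there ends in $F$, since $F$ is a vertex cover. Let $\kappa_\sigma$ be the product of the corresponding parameters $\theta'$, with empty sequences contributing $1$. Require $x(\sigma b)=\kappa_\sigma c_b$, with new variables $c_b\ge0$.

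Every $x_\beta$ satisfies these constraints for suitable parameters. Conversely, take a solution. Put $\beta(b)=\theta_b$ in the first case. In the second, put $\beta(b)=c_b/\sum_{b'\in\psi(I)}c_{b'}$, choosing any distribution if the sum is zero. Then $x(\sigma b)=\beta(b)x(\sigma)$ everywhere, so $x=x_\beta$.

Add the dual sequence-form constraints stating that $x$ guarantees at least zero [von Stengel, 1996]. For fixed parameters, we now have a linear system. In standard form, it is feasible exactly when it has a basic feasible solution.

The certificate is the square submatrix that defines this solution. By Cramer's rule, its nonsingularity and the feasibility of the solution become sign conditions on polynomials of polynomial degree in at most $4\nu$ parameters. For bounded $\nu$, these polynomials can be computed by interpolation, and (F1) decides the conditions in polynomial time. ∎

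**Proof of Proposition 9.** Compute a maximum matching. For at least $256k^2$ of its edges $\{a_j,b_j\}$, one member owns all $b_j$ and another owns all $a_j$. Denote their realization plans by $r$ and $p$, respectively.

Let $b_j\in\psi(I_j)$, and let $\tau_j$ be its owner's sequence at $I_j$. Take witnesses $\sigma_j,\sigma'_j\in\Sigma_T(I_j)$ in which the other member has sequences $\alpha_j\ne\alpha'_j$, with $\alpha_j$ ending in $a_j$. Let $\omega(\sigma)$ be the probability, under uniform play, of the actions in $\sigma$ of the remaining members. Put
$$A_j=x(\sigma_j)/\omega(\sigma_j),\qquad B_j=x(\sigma'_j)/\omega(\sigma'_j).$$
If $\alpha_j$ and $\alpha'_j$ end in the two actions of a two-action information set, replace $B_j$ by $A_j+B_j$, and replace $\alpha'_j$ by their common parent sequence.

Obtain $A_j^+$ and $B_j^+$ by appending $b_j$ to the arguments of $x$. This multiplies both functions by $\beta(b_j)$, so every profile satisfies
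$$A_j^+B_j=A_jB_j^+.\tag{5}$$
When the remaining members play uniformly,
$$A_j=r(\tau_j)p(\alpha_j),\qquad B_j=r(\tau_j)p(\alpha'_j),\qquad B_j^+=r(\tau_jb_j)p(\alpha'_j).$$

**Selecting independent products.** Choose a slack action uniformly at each information set. Independently color each nonempty sequence red or blue with equal probability. Keep $j$ if $\alpha_j$ and $\tau_jb_j$ are red, $\alpha'_j$ and $\tau_j$ are blue or empty, and none of these four sequences ends in a slack action.

The color conditions have probability at least $1/16$. The slack conditions have probability at least $1/4$ for each of the two members, because of the replacement above. Each event depends on at most eight choices, so conditional expectations find a choice that keeps at least $k^2$ indices.

Let $r^0,p^0$ be the plans of uniform play. Their entries are at least $2^{-d}$. Put $\epsilon=2^{-d}/d$. For kept $j$, vary $p(\alpha_j)$ and $r(\tau_jb_j)$ independently by at most $\epsilon$. Fix all other non-slack entries, and determine the slack entries by the flow equations. Each slack entry changes by at most $d\epsilon$, so the plans remain valid. The entries $p(\alpha'_j)$ and $r(\tau_j)$ do not change.

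**Encoding the polynomials.** Define affine functions $U_j,V_j$ of $x$ by
$$A_j=r^0(\tau_j)\big(p^0(\alpha_j)+\epsilon U_j\big),\qquad B_j^+=p^0(\alpha'_j)\big(r^0(\tau_jb_j)+\epsilon V_j\big).$$
Impose $B_j=r^0(\tau_j)p^0(\alpha'_j)$, using two tests for each equality. The preceding paragraph shows that all choices of $U_j,V_j\in[-1,1]$ remain attainable simultaneously. For every profile that passes these tests, (5) gives
$$A_j^+=\big(p^0(\alpha_j)+\epsilon U_j\big)\big(r^0(\tau_jb_j)+\epsilon V_j\big).$$
Hence $U_jV_j$ equals an explicit affine function $W_j$ of $x$.

Label $k^2$ kept indices by pairs $(g,h)$, and put $X_g=U_{gg}$. Impose $U_{gh}=X_g$ and $V_{gh}=X_h$, so that $W_{gh}=X_gX_h$. The quadratic equations and the inequality $\sum_gX_g^2\le1$ now become tests. They can all be passed exactly when the required zero exists. Apply Proposition 1. ∎

**Proof of Theorem 3.** The polynomial case follows from the first paragraph of the proof of Theorem 2, which does not use ETH. Otherwise, the non-unique-path structures have unbounded dimension, and Propositions 2 and 7 give NP-hardness. If $\nu$ is bounded, Proposition 8 gives membership in NP. If it is unbounded, Propositions 2 and 9 and (F5) give $\exists\mathbb R$-hardness. Membership in $\exists\mathbb R$ follows by combining the equations $x(\sigma)=\prod_ir_i(\sigma(i))$ with the sequence-form constraints. ∎
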